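\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ax}{\ensuremath{\mathsf{Axiom}}}
\newcommand{\jn}{\ensuremath{\mathsf{Join}}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\Ft}{\mathbb{F}_2}

\begin{document}

\title{Nearly Tight Bounds for Simulating\\ OBDD Join Refutations by Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Resolution and Ordered Binary Decision Diagrams (OBDDs) are two standard ways
of refuting a formula in Conjunctive Normal Form (CNF). We consider OBDD
refutations that use one variable order and only the rules Axiom and Join, and
ask how much longer a resolution refutation of the same CNF may have to be.

Tveretina claimed that an OBDD refutation of size $n$ can always be turned into
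a resolution refutation of size $O(n^2)$. Buss, Itsykson, Knop and Sokolov
showed that size $n^{\Omega(\log n)}$ can be necessary.

We show that the true cost is higher still, and determine it up to a factor
$\log\log n$ in the exponent. There are CNFs of constant clause width that have
OBDD refutations of size $n$ and require resolution refutations of size
$n^{\Omega(\log^2 n/\log\log n)}$. The same lower bound holds for cutting
planes. Conversely, resolution size $n^{O(\log^2 n)}$ suffices for every CNF
with an OBDD refutation of size $n$.
\end{abstract}

\section{Introduction}

Proof complexity measures how long a proof of a propositional statement has to
be. When two methods of automated deduction are viewed as proof systems, it also
tells us how much can be lost by using one in place of the other. This paper
estimates that loss for resolution and OBDDs.

\textbf{Proof systems.}
We work in the framework of Cook and Reckhow \cite{CR79}, with systems that
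refute unsatisfiable CNFs. Refutations whose lines are OBDDs were formalised by
Atserias, Kolaitis and Vardi \cite{AKV04}. Their rule \ax{} introduces the OBDD
of an input clause, and their rule \jn{} forms the conjunction of two OBDDs.
Projection, weakening and changes of the variable order can be added as further
rules. In this paper an \emph{OBDD refutation} always uses only \ax{} and \jn{},
with a single variable order. This system is also known as OBDD($\wedge$).

\textbf{Efficiency of proof systems.}
One system simulates another with overhead $f$ if each refutation of size $n$ in
the second can be replaced by a refutation of size at most $f(n)$ in the first.
The first question about two systems is whether $f$ can be a polynomial. If it
cannot, the next task is to find its rate of growth.

\textbf{Resolution versus OBDDs.}
Groote and Zantema \cite{GZ03} separated the two methods exponentially in both
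directions, for a restricted kind of OBDD derivation. The formulas that they
found easy for OBDDs are not CNFs. They asked whether a CNF can have a
polynomial OBDD refutation while requiring exponential resolution refutations.
Tveretina \cite{T17} claimed a negative answer in a strong form, namely a
simulation by resolution with overhead $O(n^2)$.

\textbf{Previous work.}
The closest result to ours is due to Buss, Itsykson, Knop and Sokolov
\cite{BIKS18}. Starting from Tseitin formulas on complete graphs with
logarithmically many vertices, they showed that the overhead is
$n^{\Omega(\log n)}$, and they also obtained a quasi-polynomial separation from
cutting planes. In particular, the theorem claimed in \cite{T17} is false. We
know of no larger lower bound in the literature.

Peltier \cite{P08} showed that the overhead becomes polynomial when resolution
is given the extension rule. In the opposite direction, OBDD refutations do not
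simulate resolution \cite{TSZ10}, or even tree-like resolution \cite{BIKRS21}.
Berkholz and Micun \cite{BM26} have recently compared OBDD proof systems with
systems based on more succinct circuits.

\textbf{Main result.}
We raise the exponent in the lower bound of \cite{BIKS18} from $\log n$ to almost
$\log^2 n$. This holds already for \emph{linear} OBDD refutations, which conjoin
the input clauses one at a time.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that for every sufficiently large $n$ there is an
unsatisfiable CNF $\varphi$, with at most $18$ literals in each clause, that has
the following properties.
\begin{enumerate}
\item $\varphi$ has a linear OBDD refutation of size at most $n$.
\item Every resolution refutation of $\varphi$, and every cutting planes
refutation of $\varphi$, has at least $n^{\,c\log^2 n/\log\log n}$ lines.
\end{enumerate}
\end{theorem}

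The second theorem shows that only the factor $\log\log n$ is left to gain. It
takes the place of the quadratic simulation claimed in \cite{T17}.

\begin{theorem}\label{thm:upper}
If a CNF $\varphi$ has an OBDD refutation of size $n$, with the rules \ax{} and
\jn{} and one variable order, then it has a resolution refutation of size
$n^{O(\log^2 n)}$. If the clauses of $\varphi$ have at most $d$ literals, this
refutation has width $O(d\log^2 n)$.
\end{theorem}

Thus the optimal overhead is $2^{(\log n)^{3-o(1)}}$. All the proofs about
resolution are self-contained. The statement about cutting planes uses a lifting
theorem of Garg, G\"o\"os, Kamath and Sokolov \cite{GGKS20}.

The main new ingredient is a formula with $k$ nested levels, all of which store
their information in the same vectors of $p$ bits. An OBDD pays for these $p$
bits only once, whereas resolution needs $\Omega(p)$ variables for each level,
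all in one clause. We can take $p=\Theta(\log n)$ and
$k=\Theta(\log n/\log\log n)$.

Several earlier ideas enter the proofs. Sharing one bundle of wires between
nested levels is inspired by the separations of black from black-white pebbling
due to Wilber \cite{W88} and to Kalyanasundaram and Schnitger \cite{KS91}. Bits
are hidden by the coset coding of Ozarow and Wyner \cite{OW84} and compared by
Tseitin formulas \cite{Ts68}. The width bound is an adversary argument in the
style of Atserias and Dalmau \cite{AD08}. Turning width into size by selector
variables and a random restriction is a known method \cite{DR03,ALN16}, and
lifting a formula while keeping its OBDD refutation short is also the strategy of
\cite{BIKS18}. The upper bound uses halving, as in Littlestone \cite{L88} and
Yannakakis \cite{Y91}.

\textbf{The remainder of the paper.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:systems} defines
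the two proof systems. Section~\ref{sec:sim} gives the simulation.
Section~\ref{sec:hard}, which is independent of it, constructs and analyses the
hard formulas. Section~\ref{sec:main} derives the two theorems, and
Section~\ref{sec:concl} lists the remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Propositional Logic and Conjunctive Normal Forms}

Logarithms are binary, and $[p]=\{1,\dots,p\}$. We treat a clause as a set of
literals and a CNF as a set of clauses. The empty clause is $\bot$. A clause is
\emph{tautological} if it contains a variable and its negation. Input CNFs are
assumed to have no tautological clauses.

For a clause $C$ and a set $X$ of variables, $C^X$ consists of the literals of
$C$ whose variables lie in $X$. If $\alpha$ is an assignment to $X$, then
$\psi|_\alpha$ is obtained from the CNF $\psi$ by deleting the clauses that
$\alpha$ satisfies and removing the variables of $X$ from the others. We write
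$\psi\models E$ if every model of $\psi$ satisfies the clause $E$.

\subsection{Ordered Binary Decision Diagrams}

An OBDD is a rooted acyclic graph whose leaves are labelled with truth values.
Each inner node tests a variable and has one successor for each outcome, and on
every path the variables are tested in a fixed order. For a given order, every
Boolean function has a unique reduced OBDD \cite{B86}. Its \emph{size} is the
number of its nodes. We use OBDDs only through the following quantity.

\begin{definition}[Index]
Fix a variable order. The \emph{index} of a CNF $\psi$ is the maximum, over all
initial segments $X$ of the order, of the number of different Boolean functions
$\psi|_\alpha$, where $\alpha$ ranges over the assignments to $X$.
\end{definition}

We call the functions $\psi|_\alpha$ the \emph{subfunctions} at the \emph{cut}
after $X$. The nodes of a reduced OBDD correspond to the distinct subfunctions at
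all cuts \cite{B86,W00}. This gives the following standard fact.

\begin{lemma}\label{lem:index}
If a CNF with $\nu$ variables has index $w$ and its reduced OBDD has size $s$,
then $w\le s\le \nu w+2$.
\end{lemma}

\section{OBDDs and Resolution as Proof Systems}\label{sec:systems}

\begin{definition}[OBDD refutation]
An \emph{OBDD refutation} of a CNF $\varphi$ is a sequence of reduced OBDDs with
a common variable order. Each of them represents a clause of $\varphi$ (\ax) or
the conjunction of two earlier ones (\jn), and the last represents the constant
false. The \emph{size} of the refutation is the sum of their sizes. It is
\emph{linear} if, for some enumeration $C_1,\dots,C_m$ of $\varphi$, the \jn{}
steps produce $C_1\wedge\dots\wedge C_j$ for $j=2,\dots,m$.
\end{definition}

In \cite{T17} a conjunction is measured before it is reduced, and leaves are not
counted. This changes the size at most polynomially and so does not affect
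Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{definition}[Resolution refutation]
A \emph{resolution derivation} from $\varphi$ is a sequence of non-tautological
clauses. Each of them belongs to $\varphi$ or is the resolvent $C\vee D$ of two
earlier clauses $C\vee x$ and $D\vee\neg x$. It is a \emph{refutation} if it
ends with $\bot$. Its \emph{size} is the number of its clauses, and its
\emph{width} is the largest number of literals in one of them.
\end{definition}

We sometimes allow \emph{weakening}, which adds literals to an earlier clause. It
can be removed from a refutation without increasing size or width. If we apply a
partial assignment $\rho$ to a refutation of $\varphi$ and delete the satisfied
clauses, we obtain a refutation of $\varphi|_\rho$ with weakening.

Every line of an OBDD refutation is the conjunction of a set of input clauses.
The next definition records this structure.

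\begin{definition}[Construction]
Fix a variable order. A \emph{$w$-construction} of a CNF $\psi$ is a sequence of
subsets of $\psi$ that ends with $\psi$, in which every member has index at most
$w$, and either has at most one clause or is the union of two earlier members.
If there is such a sequence, $\psi$ is \emph{$w$-constructible}.
\end{definition}

Every member of a $w$-construction is itself $w$-constructible. If $\psi$ is
$w$-constructible and $\alpha$ assigns an initial segment of the variables, then
$\psi|_\alpha$ is $w$-constructible, as we see by restricting every member.

\section{Simulating OBDDs by Resolution}\label{sec:sim}

In this section $\varphi$ is an unsatisfiable $w$-constructible CNF with $m$
clauses and $\nu\ge1$ variables. Put
\[
\lambda=\lfloor\log w\rfloor+1,\qquad W=3\lambda\lceil\log\nu\rceil+1 .
\]
Split the ordered set of variables into an earlier and a later half, whose sizes
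differ by at most one, and repeat until single variables remain. The $2\nu-1$
sets that arise are called \emph{intervals}. A CNF is \emph{over} the interval
$I$ if all its clauses have the form $C^I$ with $C\in\varphi$.

A \emph{piece} is $\bot$, a literal, or a clause $C^I$ with $C\in\varphi$ and $I$
an interval. There are at most $4m\nu$ pieces. The \emph{weight} $\wt(E)$ of a
clause $E$ is the least number of pieces whose union is $E$, so $\wt(\bot)=0$.

Call a clause \emph{derivable} if it is tautological or contains a clause that
has a derivation from $\varphi$, with weakening, in which all clauses have weight
at most $W$. Adding literals to a derivable clause keeps it derivable. Our aim is
to show that $\bot$ is derivable.

\begin{definition}[Complete interval]
An interval $I$ is \emph{$t$-complete} if the following holds for every
$w$-constructible CNF $\psi$ over $I$ and every clause $E$ with $\wt(E)\le t$:
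if $\psi\models E$, and $E\vee C$ is derivable for all $C\in\psi$, then $E$ is
derivable.
\end{definition}

Here $E$ may contain variables outside $I$.

\begin{lemma}\label{lem:base}
An interval $\{x\}$ is $(W-1)$-complete.
\end{lemma}

\begin{proof}
Let $\psi$ and $E$ be as in the definition. We may assume that $E$ is not
tautological and contains no clause of $\psi$. Now
$\psi\subseteq\{\bot,x,\neg x\}$, and every assignment that falsifies $E$
falsifies a clause of $\psi$. Hence $x$ does not occur in $E$, and
$\psi=\{x,\neg x\}$. The clauses $E\vee x$ and $E\vee\neg x$ are derivable and
have weight at most $W$. We obtain them by weakening and resolve them. \qed
\end{proof}

\subsection{Passing to the Two Halves}

Let $I$ be an interval with earlier half $X$ and later half $Y$. A clause $E$
\emph{splits} a clause $C$ if at least one of $E\vee C^X$ and $E\vee C^Y$ is
derivable.

\begin{lemma}\label{lem:halves}
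Suppose that $X$ and $Y$ are $t$-complete. Let $\psi$ be a $w$-constructible CNF
over $I$, and let $E$ be a clause with $\wt(E)<t$ and $\psi\models E$. If $E$
splits every clause of $\psi$, then $E$ is derivable.
\end{lemma}

\begin{proof}
For $\chi\subseteq\psi$ put
\[
\chi'=\{C^X : C\in\chi \text{ and } E\vee C^Y \text{ is not derivable}\}.
\]
For an assignment $\alpha$ to $X$ we have
$\chi|_\alpha=\{C^Y: C\in\chi,\ \alpha\text{ falsifies }C^X\}$. Therefore
\begin{equation}\label{eq:one}
\alpha \text{ satisfies } \chi' \iff
E\vee R \text{ is derivable for all } R\in\chi|_\alpha .
\end{equation}
Let $\chi$ be a member of a $w$-construction of $\psi$. We claim that
\begin{equation}\label{eq:two}
\alpha \text{ satisfies } \chi' \iff
E\vee R \text{ is derivable for all pieces } R \text{ with } \chi|_\alpha\models R .
\end{equation}
The direction from right to left follows from \eqref{eq:one}. For the other
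direction, use \eqref{eq:one} and apply the $t$-completeness of $Y$ to the
$w$-constructible CNF $\chi|_\alpha$ and the clause $E\vee R$.

By \eqref{eq:two}, the value of $\chi'$ under $\alpha$ depends only on the
Boolean function $\chi|_\alpha$. So two assignments to an initial segment of $X$
that give the same subfunction of $\chi$ also give the same subfunction of
$\chi'$. Hence $\chi'$ has index at most $w$. The map $\chi\mapsto\chi'$ commutes
with unions, so $\psi'$ is $w$-constructible.

Since $E$ splits every clause of $\psi$, the clause $E\vee L$ is derivable for
all $L\in\psi'$. If $\psi'\models E$, the $t$-completeness of $X$ finishes the
proof. Otherwise some assignment satisfies $\psi'$ and falsifies $E$. Let
$\alpha$ be its part on $X$. As $\alpha$ falsifies $E^X$ and $\psi\models E$, we
have $\psi|_\alpha\models E$. Now \eqref{eq:one} and the $t$-completeness of $Y$
show that $E$ is derivable. \qed
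\end{proof}

The next lemma says that a few extra pieces suffice to split all clauses.

\begin{lemma}\label{lem:halving}
Let $\chi$ be a CNF over $I$ of index at most $w$, and let $E$ be a clause that
is not derivable. Suppose that $E\vee D$ is derivable whenever $\wt(D)\le\lambda$
and $\chi\models D$. Then there is a clause $D$ with $\wt(D)<\lambda$ such that
$E\vee D$ is not derivable and splits every clause of $\chi$.
\end{lemma}

\begin{proof}
Group the assignments $\alpha$ to $X$ by the function $\chi|_\alpha$. This writes
the set of models of $\chi$ as a union of at most $w$ rectangles $U\times V$,
where $U\subseteq\{0,1\}^X$ and $V\subseteq\{0,1\}^Y$. For a clause $D$ with
variables in $I$, let $r(D)$ be the number of these rectangles that contain an
assignment falsifying $D$.

Take the largest $s\le\lambda$ for which there is a clause $D$ with variables in
$I$ such that $\wt(D)\le s$, $r(D)\le w2^{-s}$, and $E\vee D$ is not derivable.
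The value $s=0$ qualifies, with $D=\bot$. If $s=\lambda$, then $r(D)=0$ and so
$\chi\models D$, contrary to the hypothesis. Thus $s<\lambda$.

Let $C\in\chi$. No rectangle of models contains both an assignment falsifying
$C^X$ and one falsifying $C^Y$, since their combination would falsify $C$. Hence
$r(D\vee C^X)+r(D\vee C^Y)\le r(D)$. So $r(D\vee P)\le w2^{-s-1}$ for some
$P\in\{C^X,C^Y\}$. By the maximality of $s$, the clause $E\vee D\vee P$ is
derivable. \qed
\end{proof}

\subsection{The Invariant}

\begin{lemma}\label{lem:step}
If $X$ and $Y$ are $t$-complete, then $I$ is $(t-3\lambda)$-complete.
\end{lemma}

\begin{proof}
Let $\psi$ be a $w$-constructible CNF over $I$. Suppose that
$\wt(E)\le t-3\lambda$, that $\psi\models E$, and that $E\vee C$ is derivable for
all $C\in\psi$. We prove the following for the members $\chi$ of a
$w$-construction of $\psi$, by induction along the sequence:
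\begin{quote}
if $\wt(D)\le\lambda$ and $\chi\models E\vee D$, then $E\vee D$ is derivable.
\end{quote}
The case $\chi=\psi$, $D=\bot$ is the lemma.

If $\chi$ has at most one clause, then $E\vee D$ is tautological or contains that
clause, so it is derivable. Let $\chi=\chi_1\cup\chi_2$, and suppose that
$E_0=E\vee D$ is not derivable. By the induction hypothesis,
Lemma~\ref{lem:halving} applies to $\chi_1$ and to $\chi_2$, with any
non-derivable clause that contains $E$. Apply it first to $\chi_1$ and $E_0$, and
then to $\chi_2$ and the resulting clause. We obtain a non-derivable clause
$E_2\supseteq E_0$ that splits every clause of $\chi$ and satisfies
\[
\wt(E_2)\le (t-3\lambda)+\lambda+2(\lambda-1)<t .
\]
Since $\chi\models E_2$, this contradicts Lemma~\ref{lem:halves}. \qed
\end{proof}

\begin{corollary}\label{cor:sim}
The CNF $\varphi$ has a resolution refutation of size at most $(4m\nu)^W$. If its
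clauses have at most $d$ literals, the refutation has width at most $dW$.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:base} and~\ref{lem:step}, the interval of all variables is
$0$-complete. Taking $\psi=\varphi$ and $E=\bot$ shows that $\bot$ is derivable.
There are at most $(4m\nu)^W$ clauses of weight at most $W$, and no clause needs
to be derived twice. Each piece has at most $d$ literals. \qed
\end{proof}

\section{Formulas That Are Hard to Simulate}\label{sec:hard}

Fix an integer $k\ge2$ and put
\[
p=8k\lceil\log k\rceil,\qquad N=kp .
\]
We construct a CNF $F_k$ that has an OBDD refutation of size $2^{O(p)}$ and
requires resolution width more than $kp/4$. Then we convert width into size.

Informally, $F_k$ speaks about a tree of depth $k$. Every leaf has a colour. Every
inner node has a hidden bit that is $0$ at its first child and $1$ at its last
child. A child at which this bit changes must pass its colour to the node. So a
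colour reaches the root, which is not allowed to have one.

\subsection{Hiding and Comparing Bits}

The hidden bits of all $k$ levels are linear forms in one vector of $\Ft^p$.

\begin{lemma}\label{lem:code}
There are sets $S_1,\dots,S_k\subseteq[p]$ such that the forms
$h_j(z)=\sum_{a\in S_j}z_a$ on $\Ft^p$ have the following property. For every
$B\subseteq[p]$ with $|B|\le p/4$ and every $\eta\in\Ft^k$, there is
$\delta\in\Ft^p$ that is zero on $B$ and satisfies $h_j(\delta)=\eta_j$ for all
$j$.
\end{lemma}

\begin{proof}
Choose the sets independently and uniformly. The sum of any nonempty subfamily of
the forms is uniformly distributed. By Hoeffding's inequality, it involves at
most $p/4$ coordinates with probability at most $e^{-p/8}\le e^{-k}$. As
$2^ke^{-k}<1$, for some choice every such sum involves more than $p/4$
coordinates. Then the forms stay linearly independent when the coordinates in $B$
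are deleted. \qed
\end{proof}

Fix such sets. Let $z$ and $z'$ be vectors of $p$ variables or constants. The
\emph{gadget} $G_j(z,z')$ is the following Tseitin formula. Take the grid with
vertex set $S_j\times[p]$, whose \emph{rows} are the elements of $S_j$ in
increasing order and whose \emph{columns} are $1,\dots,p$. Each edge gets a new
\emph{private} variable. The vertex $(a,t)$ carries an equation over $\Ft$: the
sum of the variables of its edges, plus $z_a$ if $t=1$, plus $z'_a$ if $t=p$,
is $0$.

Each equation has at most four variables and is written as at most eight clauses,
each containing all of these variables. We say that $z_a$, $z'_a$ and the
horizontal edge variables of row $a$ \emph{have row} $a$. The vertical edge
variables of column $t$ \emph{have column} $t$.

\begin{lemma}\label{lem:gadget}
\begin{enumerate}
\item[(a)] Suppose that $G_j(z,z')$ is satisfied, that $h_j(\delta)=h_j(\delta')$,
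and that $\tau\in[p]$. Add $\delta$ to $z$ and $\delta'$ to $z'$. Then the gadget
can be satisfied again by changing only private variables that have column $\tau$
or have a row $a$ with $\delta_a=1$ or $\delta'_a=1$.
\item[(b)] Given values of $z$ and $z'$, the private variables can be set to
satisfy $G_j(z,z')$ if and only if $h_j(z)=h_j(z')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $a\in S_j$, flip the edges of row $a$ to the left of column $\tau$ if
$\delta_a=1$, and those to its right if $\delta'_a=1$. The violated equations are
now at the vertices $(a,\tau)$ with $\delta_a\ne\delta'_a$. Their number is even.
Pair them up and, for each pair, flip the path that joins it in column $\tau$.

(b) The sum of all equations is $h_j(z)+h_j(z')=0$. For the converse, apply (a)
to the all-zero assignment. \qed
\end{proof}

\subsection{The Formula}

Consider the tree whose nodes are the words of length at most $k$ over the
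alphabet $\{-p,\dots,p\}$. The \emph{depth} of a node is its length. The children
of an inner node $v$ are the words $vt$, ordered by the letter $t$, and the leaves
are ordered lexicographically. Let $T_v$ be the subtree rooted at $v$.

Every node $v$ has \emph{colour variables} $e_{v,c}$ for $c\in[N]$. We say that
$v$ has colour $c$ if $e_{v,c}=1$. Every leaf $\ell$ also has a \emph{vector}
$z^\ell$ of $p$ variables and \emph{source variables}
$y_{\ell,0},\dots,y_{\ell,N}$. The vectors of the leaves of $T_v$ are said to be
\emph{below} $v$. The first of them is $\first(v)$ and the last is $\last(v)$.

A child $vt$ with $t\ne0$ has a \emph{gate}, which joins it to its neighbour on
the side of the middle child $v0$. The gate is the pair of vectors
\[
\bigl(\last(vt),\first(v(t+1))\bigr)\ \text{ if } t<0,\qquad
\bigl(\last(v(t-1)),\first(vt)\bigr)\ \text{ if } t>0 .
\]
So there is exactly one gate between any two consecutive children. The gate
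$(z,z')$ of a node of depth $i$ is \emph{balanced} if $h_i(z)=h_i(z')$. For each
$i\in[k]$ fix a constant vector $o_i$ with $h_i(o_i)=1$.

\begin{definition}[The formula $F_k$]
The CNF $F_k$ consists of the following clauses.
\begin{enumerate}
\item[(A)] For every node $v$ and all $c<c'$, the clause
$\neg e_{v,c}\vee\neg e_{v,c'}$.
\item[(R)] For the root $v$ and all $c$, the clause $\neg e_{v,c}$.
\item[(S)] For every leaf $\ell$, its \emph{source clauses} $y_{\ell,0}$,
$\neg y_{\ell,N}$, and $\neg y_{\ell,c-1}\vee e_{\ell,c}\vee y_{\ell,c}$ for
$c\in[N]$.
\end{enumerate}
For every $i\in[k]$ and every node $v$ of depth $i-1$, it also contains:
\begin{enumerate}
\item[(B)] The gadgets $G_i(\first(v),0)$ and $G_i(\last(v),o_i)$.
\item[(P)] For the gate $(z,z')$ of each child of $v$ and each $j<i$, the gadget
$G_j(z,z')$.
\item[(T)] For each child $u$ of $v$ with a gate $(z,z')$ and each $c\in[N]$, a
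\emph{copy} of $G_i(z,z')$ for the colour $c$, with $\neg e_{u,c}\vee e_{v,c}$
added to each of its clauses.
\end{enumerate}
Different gadgets, and different copies, have disjoint private variables.
\end{definition}

A copy in (T) is \emph{active} if $e_{u,c}=1$ and $e_{v,c}=0$. The clauses of an
inactive copy hold whatever the values of its other variables. Every clause of
$F_k$ has at most six literals.

Each node \emph{owns} the clauses listed for it above and its own colour
variables. A leaf also owns its vector and its source variables. An inner node
$v$ also owns the private variables of its gadgets (B), (P) and (T). A clause
owned by $v$ contains only variables owned by nodes of $T_v$.

The tree has $2^{\Theta(k\log k)}$ nodes, and each owns $p^{O(1)}$ variables and
clauses. So the number $\nu_k$ of variables and the number of clauses are both
$2^{\Theta(p)}$.

\begin{lemma}\label{lem:unsat}
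If the clauses (P) hold and $v$ has depth $i$, then all vectors below $v$ agree on
$h_1,\dots,h_i$. The formula $F_k$ is unsatisfiable.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:gadget}(b) by induction from the
leaves to the root. For the second, suppose that $F_k$ is satisfied. We show by
the same induction that every node has a colour, which contradicts (R). For leaves
this follows from (S). Let $v$ be an inner node of depth $i-1$. The value of $h_i$
is constant below each child of $v$, and by (B) it is not constant below $v$. So
the gate of some child $u$ is not balanced. If $c$ is the colour of $u$, then the
copy for $c$ at this gate must be inactive. Hence $e_{v,c}=1$. \qed
\end{proof}

\subsection{A Lower Bound on Resolution Width}

\begin{definition}[Critical assignment]
Let $\ell$ be a leaf none of whose letters is $0$. A total assignment is
\emph{$\ell$-critical} if no node on the path from the root to $\ell$, including
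both ends, has a colour, and all clauses of $F_k$ other than the source clauses of
$\ell$ are satisfied.
\end{definition}

\begin{lemma}\label{lem:fill}
Let $u$ be a node of depth $i$, let $\ell$ be the first leaf of $T_u$, and let
$\eta\in\Ft^i$. The variables owned by the nodes of $T_u$ can be set so that:
\begin{enumerate}
\item every vector $z$ below $u$ satisfies $(h_1(z),\dots,h_i(z))=\eta$;
\item no node on the path from $u$ to $\ell$ has a colour;
\item all clauses owned by the nodes of $T_u$ hold, except source clauses of
$\ell$.
\end{enumerate}
In particular, taking $u$ to be the root, a critical assignment exists.
\end{lemma}

\begin{proof}
For a leaf $t_1\dots t_k$ of $T_u$, use Lemma~\ref{lem:code} to choose its vector
$z$ as follows. For $j\le i$ let $h_j(z)=\eta_j$. For $j>i$ let $h_j(z)=0$ if
$t_j=-p$, and $h_j(z)=1$ otherwise. Give colour $1$ to the nodes off the path from
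$u$ to $\ell$, and no colour to those on it. The source clauses of a coloured leaf
can then be satisfied.

By Lemma~\ref{lem:gadget}(b), so can all gadgets (B) and (P), and all copies at
balanced gates. The only unbalanced gates are those of first children. A first
child has a colour exactly when its parent does, and then both have colour $1$. So
the copies at these gates are inactive. \qed
\end{proof}

The next lemma is the heart of the lower bound. It says that the violated leaf can
be moved without changing any of $kp/4$ given variables.

\begin{lemma}\label{lem:escape}
Let $A$ be $\ell$-critical. Let $Z$ be a set of at most $kp/4$ variables that
contains no source variable of $\ell$. Then there are a leaf $\ell'\ne\ell$ and an
$\ell'$-critical assignment $A'$ such that $A'$ agrees with $A$ on $Z$, and $Z$
contains no source variable of $\ell'$.
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_k=\ell$ be the path from the root to $\ell$. For $i\in[k]$ let
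$Q_i$ be the set of variables owned by nodes of $T_{v_{i-1}}$ that are not in
$T_{v_i}$. These $k$ sets are disjoint, so there is an $i$ for which
$Z_i=Z\cap Q_i$ has at most $p/4$ elements. Write $v=v_{i-1}$ and $u=v_i=vr$,
where $r\ne0$. We treat the case $r<0$. For $r>0$, reflect the letters of the
children of $v$ and exchange $\first$ and $\last$ in what follows.

\smallskip\noindent
\emph{Choices.} We make three choices that avoid $Z$.
\begin{itemize}
\item Choose $t\in\{1,\dots,p-1\}$ such that $Z$ contains no variable owned by a
node of $T_{vt}$, and no private variable of a gadget at the gate of $vt$ or of
$v(t+1)$. All such variables lie in $Q_i$, and each element of $Z_i$ excludes at
most two values of $t$. Since $p/2<p-1$, the choice is possible. Put $u'=vt$.
\item Choose a colour $c$ such that $Z$ contains no colour variable for $c$ and no
private variable of a copy for $c$. This is possible since $|Z|<N$.
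\item Choose a column $\tau$ that no variable of $Z_i$ has. Let $B$ be the set of
rows of variables in $Z_i$, where a vector variable $z_a$ has row $a$. Let
$(z,z')$ be the gate of $u$. By Lemma~\ref{lem:code}, choose $\delta$ that is zero
on $B$ and satisfies
\[
h_i(\delta)=h_i(z)+h_i(z'),\qquad h_j(\delta)=0\ \text{ for } j\ne i .
\]
\end{itemize}
We now change $A$ in three steps.

\smallskip\noindent
\emph{Step 1: balance the gate of $u$.} Add $\delta$ to every vector below the
children of $v$ that lie strictly between $u$ and $u'$. There is at least one such
child, namely $v0$. Exactly one vector of the gate of $u$ is shifted, so this gate
becomes balanced.

Neither $\first(v)$ nor $\last(v)$ is shifted. So the gadgets (B) of $v$ and the
gadgets owned by proper ancestors of $v$ are unaffected. We leave the gadgets at
the gate of $u'$ for Step 3. Every other gadget that contains a shifted vector is
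of one of three kinds.
\begin{enumerate}
\item Both of its vectors are shifted.
\item It is a gadget $G_j$ with $j\ne i$ and has one shifted vector. These are the
gadgets (B) inside the shifted subtrees, where $j>i$, and the gadgets (P) at the
gate of $u$, where $j<i$.
\item It is a copy (T) at the gate of $u$. It is inactive, as $u$ has no colour.
\end{enumerate}
Inactive copies need no repair. All other gadgets of the first two kinds were
satisfied, and we repair them by Lemma~\ref{lem:gadget}(a) with the column $\tau$.
Every variable changed in this step lies in $Q_i$, and has column $\tau$ or a row
outside $B$. So none of them is in $Z$.

\smallskip\noindent
\emph{Step 2: colour the old path.} Give the colour $c$ to $v_i,\dots,v_k$. These
nodes had no colour, so (A) still holds. Satisfy the source clauses of $\ell$ by
setting $y_{\ell,c'}=1$ exactly for $c'<c$. The only copy that becomes active is
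the copy for $c$ at the gate of $u$, because each of $v_{i+1},\dots,v_k$ has the
same colour as its parent. That gate is balanced, so we can satisfy the copy by
resetting its private variables. By the choice of $c$ and the hypothesis on $Z$,
no variable of $Z$ is changed.

\smallskip\noindent
\emph{Step 3: create a new path.} Let $\eta$ consist of the values of
$h_1,\dots,h_i$ on $\first(v(t+1))$. Overwrite the variables owned by the nodes of
$T_{u'}$ with the assignment that Lemma~\ref{lem:fill} gives for $u'$ and $\eta$.
Let $\ell'$ be the first leaf of $T_{u'}$. None of its letters is $0$.

Since $u'$ is neither the first nor the last child of $v$, the only affected
clauses not owned by nodes of $T_{u'}$ are those at the gates of $u'$ and of
$v(t+1)$. By Lemma~\ref{lem:unsat}, all vectors below $v$ agreed on
$h_1,\dots,h_{i-1}$ under $A$, and our changes have preserved these values. So the
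gadgets (P) at both gates can be satisfied. The gate of $v(t+1)$ is balanced by
the choice of $\eta$, so all its copies can be satisfied. The copies at the gate
of $u'$ are inactive, as $u'$ now has no colour. We reset the private variables at
the two gates accordingly. By the choice of $t$, no variable of $Z$ is changed.

\smallskip
The resulting assignment $A'$ satisfies all clauses other than the source clauses
of $\ell'$. The nodes $v_0,\dots,v_{i-1}$ still have no colour, and neither do the
nodes from $u'$ to $\ell'$. So $A'$ is $\ell'$-critical. By the choice of $t$, the
set $Z$ contains no source variable of $\ell'$. \qed
\end{proof}

\begin{corollary}\label{cor:width}
Every resolution refutation of $F_k$ has width greater than $kp/4$.
\end{corollary}

\begin{proof}
Suppose that some refutation has width at most $kp/4$. Call a clause $C$ in it
\emph{bad} if, for some leaf $\ell$, it is falsified by an $\ell$-critical
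assignment and contains no source variable of $\ell$. By Lemma~\ref{lem:fill}, the
clause $\bot$ is bad. Let $C$ be the first bad clause, as witnessed by $\ell$ and
$A$.

The only clauses of $F_k$ that $A$ can falsify are source clauses of $\ell$, and
each of these contains a source variable of $\ell$. So $C$ is a resolvent, say on
the variable $x$. We may assume that $x$ is not a source variable of $\ell$. For
if it is, we replace $\ell$ and $A$ by the $\ell'$ and $A'$ that
Lemma~\ref{lem:escape} gives for $Z=\var(C)$. Now $A$ falsifies one of the two
premises of $C$, and the variables of that premise lie in $\var(C)\cup\{x\}$. This
premise is an earlier bad clause, a contradiction. \qed
\end{proof}

\subsection{A Short OBDD Refutation}

\begin{lemma}\label{lem:order}
There are a variable order and an enumeration of the clauses of $F_k$ such that
every initial part of the enumeration has index at most
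\[
w_k=1+(N+1)^{2k+2}\,2^{5p}=2^{O(p)} .
\]
\end{lemma}

\begin{proof}
The order has one \emph{section} for each leaf, and the sections follow the order
of the leaves. The section of $\ell$ lists:
\begin{enumerate}
\item the colour variables of the nodes whose first leaf is $\ell$, node by node
and by increasing colour;
\item the vector $z^\ell$;
\item the source variables $y_{\ell,0},\dots,y_{\ell,N}$;
\item the private variables of the gadgets whose last non-constant vector is
$z^\ell$, gadget by gadget.
\end{enumerate}
Within a gadget we list the vertical edges of column $1$, the horizontal edges
between columns $1$ and $2$, the vertical edges of column $2$, and so on.

The enumeration begins with the clauses (A), node by node, and within a node by
increasing value of the larger colour. The other clauses follow in any order.

\smallskip\noindent
\emph{Initial parts that consist of clauses (A).} A cut separates the colour
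variables of at most one node $v$, and only clauses of $v$ can cross it. If one of
the listed clauses does, then all clauses (A) between the colour variables of $v$
before the cut have been listed. So a nonzero subfunction is determined by which
of these variables, if any, equals $1$. The index is at most $N+2$.

\smallskip\noindent
\emph{Initial parts that contain all clauses (A).} Fix a cut in the section of
$\ell$, and let $\ell^-$ be the preceding leaf, if there is one. Call a variable
before the cut \emph{open} if it shares a clause with a variable after the cut. A
nonzero subfunction is determined by the values of the open variables.

Consider a clause whose last variable is in the section of a leaf $\ell^*$. Its
colour and vector variables belong to nodes on the paths from the root to $\ell^*$
and to the leaf preceding $\ell^*$. If it has source or private variables, then
they lie within $3p$ consecutive positions and come after its other variables.
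For a clause crossing the cut we have $\ell^*\ge\ell$. We draw three conclusions.
\begin{itemize}
\item If $v$ has an open colour variable, then the first leaf of $T_v$ is at most
$\ell$, and its last leaf is $\ell^-$ or later. So $T_v$ contains $\ell$ or
$\ell^-$. There are at most $2k+2$ such nodes.
\item The open vector variables belong to $z^\ell$ or $z^{\ell^-}$.
\item At most $3p$ source and private variables are open.
\end{itemize}
If the subfunction is nonzero, then by (A) each node has at most one colour
variable equal to $1$ before the cut. Hence there are at most
$(N+1)^{2k+2}2^{5p}$ nonzero subfunctions. Finally, $k\log(N+1)=O(p)$. \qed
\end{proof}

\subsection{From Width to Size}

Let $M\ge2$. We replace each variable $x$ of $F_k$ by a \emph{block} consisting of
\emph{selector variables} $s_{x,1},\dots,s_{x,M-1}$ and \emph{data variables}
$b_{x,1},\dots,b_{x,M}$. We read $s_{x,0}$ as the constant $0$ and $s_{x,M}$ as
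the constant $1$. The CNF $F_{k,M}$ has two kinds of clauses.
\begin{enumerate}
\item The \emph{monotonicity clauses} $\neg s_{x,a}\vee s_{x,a+1}$, for all $x$
and $1\le a\le M-2$.
\item The \emph{lifts} of each clause $C\in F_k$, one for each choice of numbers
$a_x\in[M]$ for $x\in\var(C)$. The lift is obtained from $C$ by replacing each
variable $x$ with $b_{x,a_x}$ and adding the literals $s_{x,a_x-1}$ and
$\neg s_{x,a_x}$. False constants are omitted.
\end{enumerate}
Every clause has at most $18$ literals. If the monotonicity clauses hold, there is
exactly one $a$ with $s_{x,a-1}=0$ and $s_{x,a}=1$. We call $a$ the \emph{pointer}
of the block and $b_{x,a}$ its \emph{value}. All lifts of $C$ then hold exactly
when the values of the blocks satisfy $C$. So $F_{k,M}$ is unsatisfiable.

\begin{lemma}\label{lem:liftup}
The CNF $F_{k,M}$ has a linear OBDD refutation of size $2^{O(p)}M^{O(1)}$.
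\end{lemma}

\begin{proof}
Order the blocks as the variables are ordered in Lemma~\ref{lem:order}. Within a
block list the selector variables, in increasing order, and then the data
variables. Enumerate the monotonicity clauses first. Then enumerate the lifts,
grouped by the clause they come from, following the enumeration in
Lemma~\ref{lem:order}.

A monotonicity clause has two consecutive variables, so any set of them has index
at most $3$. A longer initial part consists of all monotonicity clauses, all lifts
of an initial part $\psi$ of $F_k$, and some lifts of one more clause $C$. At any
cut, a nonzero subfunction is determined by the following information:
\begin{itemize}
\item the subfunction of $\psi$ given by the values of the blocks that lie
entirely before the cut;
\item for the block containing the cut and for the at most six blocks of $C$, the
pointer and the value, or the fact that they have not yet been read.
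\end{itemize}
So the index is at most $1+w_k(3M+3)^7$. The formula has $2^{O(p)}M^{O(1)}$
variables and clauses, and Lemma~\ref{lem:index} completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:liftdown}
Every resolution refutation of $F_{k,M}$ has size at least $(M/2)^{kp/4}$.
\end{lemma}

\begin{proof}
Choose a random partial assignment $\rho$, independently in each block. Pick the
pointer $a$ uniformly from $[M]$ and set the selector variables accordingly. Leave
$b_{x,a}$ unassigned, and give uniformly random values to the other data
variables. Up to renaming, $F_{k,M}|_\rho$ is $F_k$.

Let $C$ be a clause of the refutation. For each block $x$ define $\xi_x$ as
follows. If $\rho$ satisfies a literal of $C$ in this block, then $\xi_x=0$.
Otherwise $\xi_x=M/2$ if the unassigned variable of the block occurs in $C$, and
$\xi_x=1$ if it does not. If $C$ contains no data variable of the block, then
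$\xi_x\le1$. If it contains $q\ge1$ of them, then
\[
\mathbb{E}[\xi_x]\le \frac M2\cdot\frac qM\,2^{1-q}+2^{-q}\le1 .
\]
By independence, $\mathbb{E}[\prod_x\xi_x]\le1$. By Markov's inequality, the
probability that $C$ is not satisfied by $\rho$ and keeps at least $kp/4$
variables is at most $(2/M)^{kp/4}$.

If the refutation had fewer than $(M/2)^{kp/4}$ clauses, then for some $\rho$ this
would happen to none of them. We would obtain a refutation of $F_k$ of width less
than $kp/4$, contrary to Corollary~\ref{cor:width}. \qed
\end{proof}

\section{The Main Result}\label{sec:main}

For cutting planes we need one published theorem. Let $F$ be an unsatisfiable CNF
with $\nu$ variables. In its \emph{lifted search problem}, one player holds a
pointer $a_x\in[M]$ for each variable $x$, and the other holds a string
$b_x\in\{0,1\}^M$ for each $x$. They must find a clause of $F$ that is falsified
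by the assignment $x\mapsto b_{x,a_x}$.

A \emph{triangle} is a set of inputs of the form $\{(a,b): f(a)<g(b)\}$, for real
functions $f$ and $g$. A \emph{triangle-dag} for the problem is a rooted acyclic
graph of out-degree at most two whose nodes carry triangles. The triangle of the
root contains all inputs, the triangle of an inner node is covered by those of its
successors, and the inputs in the triangle of a leaf have a common correct answer.

\begin{theorem}[Garg, G\"o\"os, Kamath and Sokolov \cite{GGKS20}]\label{thm:ggks}
There is an integer constant $\Delta\ge1$ with the following property. Let $F$ be
an unsatisfiable CNF of bounded clause width with $\nu$ variables that requires
resolution width $\omega$, and let $M=\nu^\Delta$. Then every triangle-dag for the
lifted search problem of $F$ has size $\nu^{\Omega(\omega)}$.
\end{theorem}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $M=\nu_k^\Delta=2^{\Theta(p)}$. By Lemma~\ref{lem:liftup}, there is a constant
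$K$ such that $F_{k,M}$ has a linear OBDD refutation of size at most $2^{Kp}$.
Given a large $n$, take the largest $k$ with $2^{Kp}\le n$ and put
$\varphi=F_{k,M}$. Increasing $k$ by one multiplies $p$ by at most a constant, so
\[
p=\Theta(\log n),\qquad k=\Theta(\log n/\log\log n).
\]
By Lemma~\ref{lem:liftdown}, every resolution refutation of $\varphi$ has size at
least
\[
(M/2)^{kp/4}=2^{\Omega(kp^2)}=n^{\Omega(\log^2 n/\log\log n)} .
\]

Now take a cutting planes refutation of $\varphi$. Its lines are linear
inequalities, each of which is an axiom or follows over $\{0,1\}$ from at most two
earlier ones. Let the first player set the selector variables according to the
pointers, and let the second set the data variables. The inputs that violate a
given line form a triangle. A violated axiom must be a lift of a clause of $F_k$
that the values of the blocks falsify. So the refutation yields a triangle-dag of
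no larger size for the lifted search problem of $F_k$. By
Theorem~\ref{thm:ggks} and Corollary~\ref{cor:width}, its size is
$\nu_k^{\Omega(kp)}=2^{\Omega(kp^2)}$. (The statement about resolution holds for
any choice of $\Delta\ge1$ and does not depend on Theorem~\ref{thm:ggks}.) \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
We may assume that $\bot\notin\varphi$. Keep only the lines of the OBDD refutation
on which the last line depends, and associate with each the set of input clauses
from which it is built. By Lemma~\ref{lem:index}, these sets form an
$n$-construction of an unsatisfiable CNF $\varphi_0\subseteq\varphi$. Each clause
of $\varphi_0$ has its own line, and each variable of $\varphi_0$ labels a node.
So $\varphi_0$ has at most $n$ clauses and at most $n$ variables.
Corollary~\ref{cor:sim} applies with $W=O(\log^2 n)$. It gives size
$(4n^2)^W=n^{O(\log^2 n)}$ and width $O(d\log^2 n)$. \qed
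\end{proof}

The width bound in Theorem~\ref{thm:upper} is also nearly optimal for constant
$d\ge6$. By Lemmas~\ref{lem:index} and~\ref{lem:order}, the formula $F_k$ has a
linear OBDD refutation of size at most $n=2^{\Theta(p)}$. By
Corollary~\ref{cor:width}, it requires width $\Omega(\log^2 n/\log\log n)$.

\section{Conclusions}\label{sec:concl}

For OBDD refutations with the rules \ax{} and \jn{} and one variable order, the
overhead of the best simulation by resolution lies between
$n^{\Omega(\log^2 n/\log\log n)}$ and $n^{O(\log^2 n)}$. So the exponential gap
that Groote and Zantema asked about does not occur for this system, but the gap is
larger than the $n^{\Omega(\log n)}$ found in \cite{BIKS18}. Since cutting planes
simulates resolution polynomially, the same two bounds hold for cutting planes.

We have not removed the factor $\log\log n$ between the two exponents. In our
construction it arises because each level needs polylogarithmically many children
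and colours. We also leave open whether the upper bound survives when the variable
order may change during the refutation, since the proof of Lemma~\ref{lem:halves}
uses the same order for all lines.

\end{document}
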